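# BINOMIAL MIXTURES: COUNTING THE EXTREME MIXING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The mixing distributions on a grid of $K\ge n+1$ points which produce a given mixture of binomials with $n$ trials form a polytope. How many vertices does it have? We show that on every grid some mixture has at least $2^{-n}(K/(n+1))^{n+1}$, which is within a factor $e^{n+1}$ of the largest number possible. On the equally spaced grid, a bound of the same form holds for every generic mixture whose mixing weights are of comparable size. The source of these bounds is a sharp inequality for the volume of the simplexes containing a barycenter. It also yields the first selection lemma in $\mathbf R^n$ with the exponential constant $(2e)^{-n}$.

*Key words and phrases.* Binomial, mixing distribution, cyclic polytope, vertex enumeration, first selection lemma, zonotope.

## 1. Introduction

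Let $h_p$ be the binomial probability mass function with $n\ge1$ trials and success probability $p$, regarded as a point of $\mathbf R^{n+1}$. Given a grid $p_1<\dots<p_K$ in $[0,1]$, with $K\ge n+1$, and a mixture $f$, the mixing distributions on the grid which are compatible with $f$ make up the polytope

$$P(f)=\Big\{\pi\in\mathbf R^K:\ \pi_i\ge0\text{ for all }i,\ \sum_i\pi_ih_{p_i}=f\Big\}.$$

The problem is to find the size of $v(f)$, its number of vertices. We write $m=n+1$ throughout.

Wood [25] called $P(f)$ the slice of mixing distributions. In the nonidentifiable case he obtained the range of the posterior mean by listing its vertices. He classed this task as tractable for small $n$ and intractable for large $n$ ([25], Table 4), but gave no count. Since he also allowed unequally spaced grids, one might hope that a well chosen grid would keep the list short.

Our aim is to show how little can be gained in this way. For every grid,

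$$2^{-n}\,\frac{K^m}{m^m}\ \le\ \max_f v(f)\ \le\ 2^{-n}\,\frac{(K+1)^m}{m!}.\tag{1}$$

The lower bound is the new part. Large slices also occur for ordinary mixtures. If $f$ comes from the uniform distribution on $[0,1]$, for example, then as the equally spaced grid is refined, the proportion of its $m$-point subsets which support a vertex tends to a limit between $8^{-n}$ and $2^{-n}$.

We turn to earlier work. Linear programming over $P(f)$ is the discrete moment problem of Prékopa [18], and extreme points in general moment problems are described in [12]. The upper bound in (1) comes from McMullen's upper bound theorem [17]. Its continuous counterpart, due to Wagner and Welzl [23], says that $n+1$ independent points with a common density in $\mathbf R^n$ surround a fixed point with probability at most $2^{-n}$. Wendel [24] had found this value for the center of a symmetric density. Barvinok [5] gave exponential lower bounds on the number of vertices of suitably rounded polytopes.

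A vertex of a generic slice corresponds to a simplex, spanned by grid points on the binomial curve, which contains $f$. Lower bounds for $\max_f v(f)$ therefore follow from the *first selection lemma* of Boros and Füredi [7] and Bárány [3]: for any $K$ points in $\mathbf R^n$, some point lies in a proportion at least $c_n-o(1)$ of the simplexes they span, as $K\to\infty$. For the best constant,

$$\frac{2n}{m\cdot m!}\ \le\ c_n\ \le\ \frac{m!}{m^m}.$$

The lower bound is Gromov's [10] (see also [13]), and the upper bound is due to Bukh, Matoušek and Nivasch [8]. Gromov's bound was refined in [14] and [16], but all the lower bounds known to us decay like $e^{-(1+o(1))n\log n}$. We know of nothing better for the moment curve, where the recent work [21] concerns simplexes of codimension one. Our proof of (1) applies to any points in general position and gives

$$c_n\ \ge\ 2^{-n}\,m!/m^m\ \ge\ (2e)^{-n}.$$

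The middle term exceeds Gromov's constant for $n\ge9$, and it follows that $c_n=e^{-\Theta(n)}$.

These results come from the observation that the Wagner–Welzl inequality reverses when the fixed point is the barycenter and simplexes are weighted by volume. Three borrowed ideas enter the proof.

- Half of a zonotope is used in toric geometry to index line bundles without higher extensions, as in Borisov and Hua [6] and Špenko and Van den Bergh [22]. Lemma 2 below is an elementary form of the resulting bound on the rank of the Grothendieck group, and was suggested by it.
- The proof of that lemma follows the linear algebra method for bootstrap percolation [2, 11].
- The weights used for (1) are those of the isotropic scaling of Barthe [4] and Forster [9].

Section 2 fixes the geometric notation. Section 3 bounds a sum of determinants by a volume, and Section 4 deduces the barycenter inequality (Theorem 1). Arbitrary grids are treated in Section 5 (Theorem 2) and the equally spaced grid in Section 6 (Theorem 3). Examples follow in Section 7 and a discussion in Section 8.

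## 2. The geometry of the slice

By a *configuration* we mean $K\ge m$ vectors $h_1,\dots,h_K$ in $\mathbf R^m$, each with coordinate sum one, of which any $m$ are linearly independent. This is the same thing as $K$ points in general position in an affine space of dimension $n$. We define $P(f)$ and $v(f)$ for a configuration as before. The letter $S$ always denotes a set of $m$ indices and $T$ a set of $n$ indices, and $h_S$ is the matrix with columns $h_i$, $i\in S$.

Every grid gives a configuration $h_i=h_{p_i}$, because Vandermonde's formula yields

$$|\det h_S|=\Delta(S)\prod_{x=0}^n\binom nx,\qquad \Delta(S)=\prod_{i<j,\ i,j\in S}(p_j-p_i).\tag{2}$$

Call a vector *generic* if it does not lie in the linear span of any $n$ of the $h_i$. For a generic $f$ with coordinate sum one, put

$$\mathcal V(f)=\{S:\ f\text{ is a positive combination of the }h_i,\ i\in S\}.$$

The vertices of $P(f)$ are its members with at most $m$ nonzero coordinates. Hence $v(f)=|\mathcal V(f)|$ for generic $f$.

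Generic points form a dense open set, on which $\mathcal V$ is locally constant. Neither genericity nor $\mathcal V$ changes when the $h_i$ are multiplied by positive numbers. We shall use both notions for vectors with arbitrary coordinate sums.

## 3. Bounding determinants by a volume

In this section $u_1,\dots,u_K$ are vectors in $\mathbf R^m$, any $m$ of them independent, and $b$ is generic with respect to them. For each $T$ define the linear functional

$$\lambda_T(y)=\pm\det(u_T,y),$$

with the sign chosen so that $\lambda_T(b)>0$. Call $j$ *positive for $T$* if $\lambda_T(u_j)>0$.

The first lemma is the termination argument of the simplex method.

**LEMMA 1.** *Let $\mathcal Z$ be a family of $m$-sets containing $\mathcal V(b)$. Suppose that, whenever $T\cup\{j\}\in\mathcal Z$ for all $j$ positive for $T$, we have $T\cup\{j\}\in\mathcal Z$ for all $j\notin T$. Then $\mathcal Z$ contains every $m$-set.*

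PROOF. Call $T$ *full* if $T\cup\{j\}\in\mathcal Z$ for all $j\notin T$, and suppose that some $T_0$ is not full. Choose a positive combination $c$ of the $u_i$, $i\in T_0$, which lies on none of the hyperplanes spanned by $b$ and $n-1$ of the $u_i$. This is possible because these hyperplanes contain $b$, and so differ from the span of $u_{T_0}$.

For every $T$ there is a unique expansion

$$c=\tau_Tb+\sum_{i\in T}a_iu_i,$$

and no $a_i$ is zero. Call $T$ *admissible* if all the $a_i$ are positive. Since $T_0$ is admissible, we may choose, among the admissible sets which are not full, a set $T$ with $\tau_T$ least.

By hypothesis there is a $j$, positive for $T$, with $T\cup\{j\}\notin\mathcal Z$. Write $b=\beta_ju_j+\sum_{i\in T}\beta_iu_i$. Applying $\lambda_T$ shows that $\beta_j>0$. Since $T\cup\{j\}\notin\mathcal V(b)$, some $\beta_i$ is negative. Now

$$c=(\tau_T-s)b+s\beta_ju_j+\sum_{i\in T}(a_i+s\beta_i)u_i .$$

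Increase $s$ from zero until the coefficient of some $u_i$, $i\in T$, first vanishes. The set $T'=(T\setminus\{i\})\cup\{j\}$ is then admissible with $\tau_{T'}<\tau_T$, so it is full. But then $T\cup\{j\}=T'\cup\{i\}\in\mathcal Z$, a contradiction. □

For a nonempty compact set $W$ and a linear functional $\lambda$, put $\operatorname{wd}(W,\lambda)=\max_W\lambda-\min_W\lambda$. We write $y_+=\max(y,0)$.

**LEMMA 2.** *Let $W\subset\mathbf R^m$ be a compact convex set with nonempty interior such that*

$$\operatorname{wd}(W,\lambda_T)\le\sum_j\lambda_T(u_j)_+\quad\text{for every }T.$$

*Then $\operatorname{vol}W\le\sum_{S\in\mathcal V(b)}|\det u_S|$.*

PROOF. We first take the $u_i$ in $\mathbf Z^m$, so that each $\lambda_T$ may be identified with an integer vector. Let $A\subset\mathbf Z^m$ be a nonempty finite set with

$$\operatorname{wd}(A,\lambda_T)<\sum_j\lambda_T(u_j)_+\quad\text{for every }T.\tag{3}$$

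We shall prove that

$$|A|\le\sum_{S\in\mathcal V(b)}|\det u_S|.\tag{4}$$

Choose real numbers $\gamma_i$ so that no $m+1$ of the hyperplanes $H_i=\{x\in\mathbf R^m:\langle u_i,x\rangle=\gamma_i\}$ have a common point. For a set $R$ of indices, put $H_R=\bigcap_{i\in R}H_i$ and

$$C_R=\{t\in(\mathbf C\setminus\{0\})^m:\ t^{u_i}=e^{\gamma_i}\text{ for all }i\in R\},$$

where $t^a=t_1^{a_1}\cdots t_m^{a_m}$. Taking logarithms shows that $C_S$ has exactly $|\det u_S|$ points. If (4) fails, there is therefore a nonzero Laurent polynomial $Q(t)=\sum_{a\in A}q_at^a$ which vanishes on $C_S$ for every $S\in\mathcal V(b)$.

*Claim. Let $R\subseteq T$. If $Q$ vanishes on $C_{R\cup\{j\}}$ for every $j$ positive for $T$, then $Q$ vanishes on $C_R$.*

Suppose instead that $t\in C_R$ and $Q(t)\ne0$. Write $\lambda=\lambda_T$ and $x=(\log|t_1|,\dots,\log|t_m|)$. The line $x+\mathbf R\lambda$ lies in $H_R$.

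We may assume that this line misses $H_j\cap H_{j'}$ for all distinct $j,j'\notin T$. If $R=T$, this holds by the choice of the $\gamma_i$. If $|R|<n$, the points $x$ to be avoided lie in the finitely many sets $H_{R\cup\{j,j'\}}+\mathbf R\lambda$, each of dimension less than $\dim H_R$. We avoid them by replacing $t$ with $(t_1e^{y_1},\dots,t_me^{y_m})$, for a suitable small real $y$ orthogonal to the $u_i$, $i\in R$.

The curve $t(z)=(t_1z^{\lambda_1},\dots,t_mz^{\lambda_m})$, $z\ne0$, lies in $C_R$. The function

$$Q(t(z))=\sum_{a\in A}q_at^az^{\lambda(a)}$$

is not zero at $z=1$, so it has at most $\operatorname{wd}(A,\lambda)$ zeros with $z\ne0$.

On the other hand, let $j$ be positive for $T$. The equation $t^{u_j}z^{\lambda(u_j)}=e^{\gamma_j}$ has $\lambda(u_j)$ distinct solutions, and each of them is a zero of $Q(t(z))$. Each also satisfies $x+(\log|z|)\lambda\in H_j$, so different $j$ give different solutions. There are thus at least $\sum_j\lambda(u_j)_+$ zeros. This contradicts (3) and proves the claim.

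The claim with $R=T$ shows that $\mathcal Z=\{S:Q\text{ vanishes on }C_S\}$ satisfies the hypothesis of Lemma 1. Hence $Q$ vanishes on every $C_S$. By the claim and downward induction on $|R|$, it vanishes on every $C_R$ with $|R|\le n$. Taking $R$ empty gives $Q=0$, a contradiction. This proves (4).

Now let the $u_i$ be real, and fix $0<\theta<1$. Choose rational vectors $u_i'$ so close to the $u_i$ that any $m$ remain independent, $b$ remains generic, $\mathcal V(b)$ is unchanged and the corresponding functionals satisfy

$$\operatorname{wd}(\theta W,\lambda'_T)<\sum_j\lambda'_T(u'_j)_+\quad\text{for every }T.$$

For a large common denominator $L$, apply (4) to the vectors $Lu_i'$ and the set $A=\mathbf Z^m\cap L\theta W$. Dividing by $L^m$ and letting $L\to\infty$ gives

$$\theta^m\operatorname{vol}W\le\sum_{S\in\mathcal V(b)}|\det u'_S|.$$

Finally let $u'\to u$ and $\theta\to1$. □

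## 4. Simplexes containing a barycenter

We now show that a single member of a slice gives a lower bound for the number of its vertices.

**THEOREM 1.** *Let $h_1,\dots,h_K$ be a configuration, let $\pi$ be a probability vector with positive entries, and let $f=\sum_i\pi_ih_i$. Give each $m$-set the weight*

$$w(S)=|\det h_S|\prod_{i\in S}\pi_i .$$

*Then (i) and (ii) hold for every generic $f'$ with coordinate sum one which is sufficiently close to $f$. In particular they hold for $f'=f$ when $f$ is generic.*

(i) $\displaystyle\sum_{S\in\mathcal V(f')}w(S)\ \ge\ 2^{-n}\sum_Sw(S)$.

(ii) *The number of vertices satisfies both*

$$v(f')\ge2^{-n}\,\frac{\sum_Sw(S)}{\max_Sw(S)}\qquad\text{and}\qquad v(f')\ge4^{-n}\,\frac{\big(\sum_Sw(S)\big)^2}{\sum_Sw(S)^2}.$$

(iii) *For every $n$, the constant $2^{-n}$ in* (i) *is the largest which is valid for all configurations.*

PROOF. (i) Apply Section 3 with $u_i=\pi_ih_i$ and $b=f'$, so that $\sum_iu_i=f$ and $|\det u_S|=w(S)$. If $f'$ is close enough to $f$, then $\lambda_T(f)\ge0$ for every $T$. Consider the Minkowski sum of segments

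$$W=\tfrac12\big([0,u_1]+\dots+[0,u_K]+[0,f]\big).$$

Its widths are

$$\operatorname{wd}(W,\lambda_T)=\tfrac12\sum_j|\lambda_T(u_j)|+\tfrac12\sum_j\lambda_T(u_j)=\sum_j\lambda_T(u_j)_+,$$

so Lemma 2 applies. The volume of a sum of segments in $\mathbf R^m$ is the sum of the absolute determinants of its generators, taken $m$ at a time [20]. Thus

$$\sum_{S\in\mathcal V(f')}w(S)\ \ge\ 2^{-m}\Big(\sum_Sw(S)+\sum_T|\det(u_T,f)|\Big).\tag{5}$$

The coordinates of $f$ in the basis $h_S$ sum to one, so by Cramer's rule

$$|\det h_S|\le\sum_{i\in S}|\det(h_{S\setminus\{i\}},f)|.$$

Multiplying by $\prod_{i\in S}\pi_i$ and summing over $S$, we find

$$\sum_Sw(S)\le\sum_T|\det(u_T,f)|\sum_{i\notin T}\pi_i\le\sum_T|\det(u_T,f)|.$$

Together with (5), this gives (i).

(ii) The left side of (i) is at most $v(f')\max_Sw(S)$. By the Cauchy–Schwarz inequality, its square is at most $v(f')\sum_Sw(S)^2$.

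(iii) In $\mathbf R^n$, put mass $\varepsilon$ at each of $\pm e_1,\dots,\pm e_n$ and mass $1-2n\varepsilon$ at the origin. Move each point by at most $\delta$ to reach general position.

For small $\delta$, the $2^n$ simplexes formed by the central point and one point from each opposite pair triangulate the perturbed cross-polytope. A generic point therefore lies in at most one of them. With a common normalization of volume, the weight of each tends to $\varepsilon^n(1-2n\varepsilon)$ as $\delta\to0$.

Any other simplex using the central point contains an opposite pair, so its weight tends to zero. The simplexes avoiding the central point have total weight $O(\varepsilon^{n+1})$. On letting $\delta\to0$ and then $\varepsilon\to0$, the share of the weight carried by $\mathcal V(f')$ has upper limit at most $2^{-n}$. □

## 5. Counting vertices: an arbitrary grid

To make the most of Theorem 1 we choose $\pi$ so that no simplex is too heavy. This gives part (i) of the next theorem. Parts (ii) and (iii) measure the room left for improvement. The former restates the upper bound theorem, and the latter adapts the stretching idea of [8] to the binomial curve.

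**THEOREM 2.** *For every configuration, and in particular for every grid of $K\ge m$ points:*

(i) *There is a generic $f$ with*

$$v(f)\ \ge\ 2^{-n}(K/m)^m\ \ge\ (2e)^{-n}\binom Km .$$

(ii) *Every $f$ satisfies $v(f)\le2^{-n}(K+1)^m/m!$.*

*For a grid in $(0,1)$ whose odds $t_i=p_i/(1-p_i)$ satisfy $t_{i+1}>m^2t_i$ for all $i<K$:*

(iii) *Every $f$ satisfies $v(f)\le(K/m)^m+n\binom{K-1}n$.*

PROOF. (i) The second inequality follows from $K^m\ge m!\binom Km$ and $m^m/m!\le e^n$. The first is trivial if $K=m$, so let $K>m$.

For $x\in\mathbf R^K$, put $B(x)=\sum_ie^{2x_i}h_ih_i^{\top}$. By the Cauchy–Binet formula,

$$\det B(x)=\sum_S(\det h_S)^2\exp\Big(2\sum_{i\in S}x_i\Big).$$

On the hyperplane $\sum_ix_i=0$, the sum of the $m$ largest coordinates is positive unless $x=0$. It is therefore at least a positive multiple of $\|x\|$, and so $\det B$ attains a minimum on this hyperplane.

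At the minimum, the partial derivatives of $\frac12\log\det B$ are all equal. These derivatives are $e^{2x_i}h_i^{\top}B^{-1}h_i$, and they sum to $m$. Each of the vectors $e^{x_i}B^{-1/2}h_i$ thus has squared length $m/K$.

Take $\pi_i$ proportional to $e^{x_i}$. Hadamard's inequality, applied to $m$ of these vectors at a time, gives

$$\max_Sw(S)^2\le(m/K)^m\sum_Sw(S)^2\le(m/K)^m\max_Sw(S)\sum_Sw(S).$$

Hence $\sum_Sw(S)/\max_Sw(S)\ge(K/m)^m$, and Theorem 1(ii) gives the result.

(ii) If $K=m$, or if $f$ is not interior to the convex hull of the configuration, then $v(f)\le1$, and the bound holds since $m!\le((m+1)/2)^m$. Otherwise $P(f)$ has dimension $d=K-m\ge1$ and at most $K$ facets. By the upper bound theorem [17], it has at most

$$\binom{K-\lceil d/2\rceil}{K-d}+\binom{K-\lfloor d/2\rfloor-1}{K-d}$$

vertices. Here $K-d=m$, and both upper arguments are at most $(K+m)/2$. The arithmetic–geometric mean inequality bounds each term by $((K+1)/2)^m/m!$.

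(iii) We may assume that $P(f)$ is not empty. Put $\mu_x=f(x)/\binom nx$. For any $\pi\in P(f)$ we have

$$\mu_x=\sum_ia_it_i^x,\qquad a_i=\pi_i(1-p_i)^n.$$

The ratios $\rho_x=\mu_x/\mu_{x-1}$, $1\le x\le n$, are nondecreasing by the Cauchy–Schwarz inequality. Set $\rho_0=0$ and $\rho_m=\infty$. Call $i$ *exceptional* if $\rho_x/m\le t_i\le m\rho_x$ for some $1\le x\le n$. There are at most $n$ exceptional indices.

Assign to each vertex an $m$-set $S$ containing its support. Different vertices receive different sets, and at most $n\binom{K-1}n$ sets contain an exceptional index. Suppose that $S$ contains none.

For each $x\in\{0,\dots,n\}$, some $i\in S$ has $a_it_i^x\ge\mu_x/m$. If $x\ge1$, comparison with $a_it_i^{x-1}\le\mu_{x-1}$ gives $t_i\ge\rho_x/m$. If $x<n$, comparison with $a_it_i^{x+1}\le\mu_{x+1}$ gives $t_i\le m\rho_{x+1}$. As $i$ is not exceptional, $\rho_x<t_i<\rho_{x+1}$.

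Thus $S$ has one point in each of $m$ disjoint intervals which depend only on $f$. There are at most $(K/m)^m$ such sets. □

The bounds $2^{-n}(K/m)^m$ and $2^{-n}(K+1)^m/m!$ have ratio $(1+1/K)^mm^m/m!\le e^m$. For fixed $n$ and $K\to\infty$, part (iii) shows that a bound valid for all grids cannot exceed that in (i) by more than a factor $2^n+o(1)$.

Read for a general configuration, part (i) is the selection lemma announced in Section 1. For a grid, the point $f$ in (i) may be taken rational, since $\mathcal V$ is locally constant. It is then the histogram of a possible sample.

## 6. Counting vertices: the equally spaced grid

The mixture in Theorem 2(i) was chosen to be difficult. We now consider mixtures specified in advance, on the grid $\{0,1/k,\dots,1\}$ of [25]. Here $K=k+1$, and we write $v_k$ for $v$.

For a distribution $G$ on $[0,1]$, let $q_n(G)$ be the probability that $m$ independent uniform points of $[0,1]$ support a distribution with the same first $n$ moments as $G$.

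**THEOREM 3.** (i) *Let $k\ge n$, and let $f$ be the mixture determined by a distribution $\pi$ on the equally spaced grid with $\max_i\pi_i\le M\min_i\pi_i$. Then every generic mixture $f'$ sufficiently close to $f$, including $f$ itself if it is generic, satisfies*

$$v_k(f')\ \ge\ 4^{-n}M^{-2m}\prod_{i=1}^m\frac{k-n+2i-1}{2i-1}\ \ge\ 4^{-n}\Big(\frac{k+1}{M^2m}\Big)^m .$$

(ii) *Let $G$ have a density $g$ on $[0,1]$ with $\sup g\le M\inf g$, and let $f=\int h_p\,dG(p)$. Then*

$$\lim_{k\to\infty}v_k(f)\Big/\binom{k+1}m=q_n(G)\qquad\text{and}\qquad 8^{-n}M^{-2m}\le q_n(G)\le2^{-n}.$$

(iii) *If $g$ is continuous and positive on $[0,1]$, then $\liminf_{n\to\infty}q_n(G)^{1/n}\ge1/8$.*

PROOF. (i) By (2) and Theorem 1(ii),

$$v_k(f')\ge4^{-n}M^{-2m}\,\frac{\big(\sum_S\Delta(S)\big)^2}{\sum_S\Delta(S)^2}.$$

Write the points of $S$ as $s_1/k>\dots>s_m/k$, and put

$$D(S)=\prod_{i<j}\frac{s_i-s_j}{j-i},$$

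a constant multiple of $\Delta(S)$. This is the value at $(1,\dots,1)$ of the Schur polynomial in $m$ variables for the partition with parts $s_i-m+i$. As $S$ varies, the partition runs through all those with at most $m$ parts, each at most $c=k-n$.

The formulas for symmetric and for unrestricted plane partitions in an $m\times m\times c$ box ([1]; [15], Section I.5) state that

$$\sum_SD(S)=\prod_{1\le i\le j\le m}\frac{c+i+j-1}{i+j-1},\qquad \sum_SD(S)^2=\prod_{i,j=1}^m\frac{c+i+j-1}{i+j-1}.$$

On dividing the square of the first by the second, only the diagonal factors remain:

$$\frac{\big(\sum_S\Delta(S)\big)^2}{\sum_S\Delta(S)^2}=\prod_{i=1}^m\Big(1+\frac c{2i-1}\Big).\tag{6}$$

This gives the first inequality. The second follows because $\log(1+c/y)$ is convex in $y$ and the numbers $2i-1$ have mean $m$.

(ii) For distinct $x_1,\dots,x_m$, the coordinates of $f$ in the basis $h_{x_1},\dots,h_{x_m}$ are

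$$\int_0^1\prod_{j\ne i}\frac{p-x_j}{x_i-x_j}\,dG(p),\qquad i=1,\dots,m.$$

Each numerator is a nonzero polynomial in $x$, since the coefficient of $\prod_{j\ne i}x_j$ is $\pm1$. For almost every $x\in[0,1]^m$, therefore, no coordinate vanishes, and the signs are unchanged by small changes in $x$ and $f$.

Now let $f_k$ be any mixtures tending to $f$. The number $v_k(f_k)$ lies between the number of sets $S$ in which $f_k$ has positive coordinates and the number in which it has nonnegative coordinates. Write each of these counts as an integral over $x$, by replacing $x_i$ with the grid point $\lfloor(k+1)x_i\rfloor/k$. Bounded convergence gives

$$v_k(f_k)\Big/\binom{k+1}m\to q_n(G).\tag{7}$$

Taking $f_k=f$ proves the limit, and Theorem 2(ii) gives $q_n(G)\le2^{-n}$.

For the lower bound, give the grid point $i/k$ the mass which $G$ assigns to $[i/(k+1),(i+1)/(k+1)]$. These masses have ratios at most $M$, and the resulting mixtures tend to $f$. Apply (i) and (7) to generic $f_k$ sufficiently close to these mixtures. We obtain

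$$q_n(G)\ge4^{-n}M^{-2m}\prod_{i=1}^m\frac i{2i-1}\ge8^{-n}M^{-2m}.$$

(iii) Put $\Delta(x)=\prod_{i<j}|x_i-x_j|$ and, for $\beta=1,2$,

$$I_\beta(g)=\int_{[0,1]^m}\Big(\Delta(x)\prod_ig(x_i)\Big)^\beta dx .$$

Use the same grid masses directly in Theorem 1(ii), and let $k\to\infty$. By (7),

$$q_n(G)\ge4^{-n}I_1(g)^2/I_2(g).$$

The same passage to the limit in (6) gives $I_1(1)^2/I_2(1)=\prod_{i=1}^m i/(2i-1)\ge2^{-n}$. Let $\omega$ be the arcsine distribution on $[0,1]$, and put $\ell=\int\log g\,d\omega$. It now suffices to show that

$$I_\beta(g)=e^{\beta m\ell+o(m)}I_\beta(1).\tag{8}$$

We use the classical fact that $\omega$ is the unique probability measure $\nu$ on $[0,1]$ maximizing $\iint\log|x-y|\,d\nu\,d\nu$, the maximum being $-\log4$ [19]. Since $\omega$ has finite entropy, Jensen's inequality with respect to $\omega^m$ gives

$$\log I_\beta(1)\ge-\beta m^2\log2-O(m).$$

Fix $\varepsilon>0$, and let $E_m$ be the set of $x$ with $|m^{-1}\sum_i\log g(x_i)-\ell|\ge\varepsilon$. There is a $\delta>0$ such that, for all large $m$,

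$$\log\Delta(x)\le-m^2(\log2+\delta)\quad\text{on }E_m .$$

If not, the empirical measures of a sequence of offending points would have a weak limit $\nu$ with $|\int\log g\,d\nu-\ell|\ge\varepsilon$. Truncating the logarithm from below and passing to the limit would give $\iint\log|x-y|\,d\nu\,d\nu\ge-\log4$. This forces $\nu=\omega$, a contradiction.

Since $\prod_ig(x_i)=e^{O(m)}$, the set $E_m$ contributes a vanishing proportion of both $I_\beta(1)$ and $I_\beta(g)$. Outside $E_m$ the product lies between $e^{m(\ell-\varepsilon)}$ and $e^{m(\ell+\varepsilon)}$. As $\varepsilon$ is arbitrary, (8) follows. □

## 7. Numerical examples

**EXAMPLE 1.** In Example 2 of [25], $n=2$, the grid is $\{0,\frac13,\frac12,\frac23,1\}$ and $f=(5,6,5)/16$. One member of the slice is $\pi=(4,9,14,9,4)/40$. Label the grid points $1,\dots,5$. Table 1 lists the ten weights of Theorem 1, up to a common factor.

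TABLE 1. *Weights of the triangles in Example 1*

| $S$ | 124, 245 | 134, 235 | 135 | 123, 345 | 125, 145 | 234 |
|---|---|---|---|---|---|---|
| Weight of each | 5184 | 6048 | 12096 | 3024 | 6912 | 2268 |
| Contains $f$ | yes | yes | yes | no | no | no |

The five triangles containing $f$ correspond to the vertices of Wood's pentagon. They carry $34560/56700\approx0.61$ of the weight, against the guaranteed $1/4$.

**EXAMPLE 2.** The simulations in Section 7 of [25] use $k=100$ and the mixture with equal weights on the grid. Table 2 evaluates our bounds for that grid, with lower bounds rounded down and upper bounds rounded up.

TABLE 2. *Bounds on the number of vertices of the slice when $k=100$*

| $n$ | Generic mixtures sufficiently near the equal-weight mixture: at least | Some mixture: at least | Every mixture: at most |
|---|---|---|---|
| 5 | $9.9\times10^4$ | $7.1\times10^5$ | $4.9\times10^7$ |
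| 10 | $7.5\times10^5$ | $3.8\times10^7$ | $3.1\times10^{11}$ |
| 15 | $5.3\times10^5$ | $1.9\times10^8$ | $2.1\times10^{14}$ |
| 20 | $7.3\times10^4$ | $2.0\times10^8$ | $2.9\times10^{16}$ |

The last two columns hold for every grid of 101 points. For comparison, when $n=20$, Gromov's proportion of the $\binom{101}{21}$ simplexes amounts to about one hundred.

## 8. Summary and discussion

On any grid of $K\ge m$ points, the largest slice of mixing distributions has $(\kappa K/m)^m$ vertices, where $\kappa$ lies between absolute constants. It is always at least $1/2$. For grids with rapidly increasing odds it is at most $1+o(1)$ as $K\to\infty$ with $n$ fixed. Moving the grid points can therefore achieve no more, in the worst case, than reducing their number by a constant factor.

These are limits on listing the vertices. A single posterior mean is linear on the slice, so its range can still be found from two linear programs.

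Two questions remain open. The first is whether the factor $2^{-n}$ in Theorem 2(i) can be removed as $K\to\infty$. The second is whether the constant in Theorem 1(i) can be raised on the binomial curve, since the configurations which show it to be sharp do not lie on that curve when $n\ge2$.

Finally, Theorem 1 and parts (i) and (ii) of Theorem 2 use only general position. They apply equally to the truncated Poisson mixtures mentioned at the end of [25].
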